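# A Product Law for Objective and Gradient Evaluations in Deterministic Quasar-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an objective function is defined through integrals, its value can cost far more than its gradient. We determine how much each objective evaluation is worth for $L$-smooth, $\gamma$-quasar-convex functions, which include smooth star-convex functions ($\gamma=1$). Consider deterministic methods that know $\gamma$, $L$ and a bound $R$ on the distance to the minimizer, and that make $N\ge 1/\gamma$ gradient evaluations and $q\le N$ objective evaluations. In dimension at least $8N$, their best worst-case optimality gap is
$$\frac{LR^2}{\gamma N(1+\gamma q)}$$
to within a factor $O(\log^2N)$. The upper bound comes from a new accelerated method that evaluates the objective only in rare, short searches. The lower bound holds for all deterministic methods and for every $q\le N$. If we count the number $E$ of uninterrupted runs of objective evaluations, the optimal gap is $\Theta(LR^2/(\gamma^2NE))$, with no logarithmic loss, for $\gamma^{-1}\log^2N\le E\le\sqrt{N/\log N}$.

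**Keywords:** Oracle complexity · Event-driven objective evaluations · Quasar-convexity · Acceleration

## 1 Introduction

Quasi-likelihood estimation [16] leads to objective functions of the form
$$F(\theta)=\sum_{i}\int_{y_i}^{g(x_i^\intercal\theta)}\frac{t-y_i}{V(t)}\,dt, \tag{1}$$
where $g$ is a link function and $V$ is a variance function. The gradient of (1) is explicit, but its value generally requires quadrature. For such problems, Varner and Patel [14] proposed running many gradient steps between objective evaluations and checking descent only when an event is triggered. They used these checks to prevent the divergence that objective-function-free optimization (OFFO) methods can suffer. Their work raises a quantitative question: what is the best accuracy attainable with $N$ gradient evaluations and only $q$ objective evaluations?

For smooth convex functions with known constants, $q$ does not affect the optimal rate, because Nesterov's method uses no objective values. We study the question for quasar-convex functions [8, 10], a standard non-convex class on which acceleration is possible.

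As an example, suppose that $y_i=g(x_i^\intercal\theta^*)$ in (1), that $g$ is $C^2$ with $g'>0$, and that $V$ is positive and locally Lipschitz. On any ball around $\theta^*$, the derivative of the $i$th term with respect to $x_i^\intercal\theta$ equals $x_i^\intercal(\theta-\theta^*)$ times a factor in some interval $[c_1,c_2]\subset(0,\infty)$. Hence $F$ is smooth and quasar-convex on that ball, with $\gamma=\min\{1,2c_1/c_2\}$. This is the argument used for generalized linear models in [15], and it need not apply to noisy responses.

The deterministic results we know for this class lie at two extremes (Table 1). Gradient descent needs no objective values [7]. Accelerated methods perform a search in every iteration [7, 10, 11, 13], unless negative curvature is restricted [9]. Randomization removes the searches [15], but yields a probabilistic guarantee. For $\gamma=1$, the better of the two deterministic options gives a gap of about $LR^2/\max\{N,q^2\}$, so the first $\sqrt N$ objective evaluations appear to be useless.

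**Table 1.** Worst-case optimality gap after $N$ gradient evaluations, in units of $LR^2$.

| Result | Objective evaluations | Gap |
|---|---|---|
| Gradient descent [7] | $0$ | $O(1/(\gamma N))$ |
| Acceleration with binary search [10] | $O(N)$ | $O(\log^2N/(\gamma^2N^2))$ |
| Randomized acceleration [15] | $0$ | $O(1/(\gamma^2N^2))$, with constant probability |
| Theorem 2 (deterministic) | $1\le q\le N/\log N$ | $O(\log N/(\gamma^2Nq))$ |
| Theorem 1 (deterministic, $N\ge1/\gamma$, dimension $\ge8N$) | $0\le q\le N$ | $\Omega\big(1/(\gamma N(\gamma q+\log^2N))\big)$ |

We show that the two budgets in fact multiply. For instance, when $\gamma=1$ and $q=\sqrt N$, the optimal rate is $N^{-3/2}$ up to one logarithm. When objective values are expensive, rare evaluations can therefore be polynomially better than every deterministic OFFO method, and also than every deterministic method that evaluates the objective at each step.

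Tradeoffs between gradients and Hessians are studied in [1, 17]. An upper bound with a budget of objective values, for step size rules on convex functions, appears in [5]. These results do not apply to our question.

Section 2 states the model. Section 3 proves the lower bound. Section 4 presents the algorithm, and Section 5 analyzes it. Section 6 combines the bounds, and Section 7 concludes.

## 2 Problem Formulation

We minimize a differentiable function $F:\mathbb R^n\to\mathbb R$, with gradient $\dot F$, starting from $\theta_0$. Fix $\gamma\in(0,1]$ and $L,R>0$. Let $\mathcal B$ be the closed ball of radius $13R$ around $\theta_0$.

**Assumption 1.** $F$ has a global minimizer $\theta^*$, with value $F^*$, such that $\|\theta^*-\theta_0\|\le R$ and
$$\langle\dot F(\theta),\theta-\theta^*\rangle\ge\gamma\,(F(\theta)-F^*)\qquad\text{for all }\theta\in\mathcal B .$$

**Assumption 2.** $\dot F$ is $L$-Lipschitz on $\mathcal B$.

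Every locally Lipschitz gradient satisfies Assumption 2 for some $L$. The functions in our lower bound satisfy both assumptions on all of $\mathbb R^n$.

A *method* is a deterministic procedure that knows $n,\gamma,L,R,\theta_0$ and its budgets. At each step it uses all earlier answers to choose a point, and requests the exact value of either $F$ or $\dot F$ there. It finally returns an arbitrary point $\hat\theta$. Borrowing a term from [14], we call a maximal run of consecutive objective evaluations an *event*.

**Definition 1.** Let $\mathcal E(N,q)$ be the infimum, over methods using at most $N$ gradient evaluations and $q$ objective evaluations, of the supremum of $F(\hat\theta)-F^*$ under Assumptions 1 and 2. Define $\mathcal E_{\rm ev}(N,E)$ in the same way for methods using at most $N$ evaluations of each kind and at most $E$ events.

The substitution $\theta\mapsto F(\theta_0+R\theta)/(LR^2)$ shows that both quantities are proportional to $LR^2$. We may therefore take $\theta_0=0$ and choose convenient values of $L$ and $R$ in each proof.

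Throughout, $N\ge4$, logarithms have base two, and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Lower Bounds for Methods with Few Objective Evaluations

We use a resisting oracle that reveals orthogonal directions one at a time [3, 12]. The classical construction couples adjacent coordinates of a chain. We add couplings between distant coordinates, which keep the optimality gap large.

Such a coupling would normally reveal its distant coordinate through the gradient. We cancel that component at each queried point with a small oscillation chosen afterwards. Hiding oscillations between gradient queries is an idea of Chewi, Bubeck and Salim [4], who used it for stationary points in one dimension. Here the oscillations must preserve quasar-convexity, and each event must expose only a short part of the chain.

### 3.1 A Building Block Function

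For $x\in[0,1]$, define
$$\alpha(x)=x^2(1-x)^2,\qquad \beta(x)=2x(1-x)^2,\qquad s(x)=2x^2(1-x),$$
and set all three functions to zero elsewhere. Then $\alpha'+s=\beta$ and $x\beta(x)=2\alpha(x)$. Let $f^\circ(y,z)=z^2\alpha(y/z)$, with $f^\circ(y,0)=0$. Finally, let $\zeta(z)=1-(1-z^2)_+^2$, so that
$$0\le\zeta(z)\le\min\{1,2z^2\},\qquad z\zeta'(z)=4z^2(1-z^2)_+,\qquad \zeta(1)=1,\qquad\zeta'(1)=0. \tag{2}$$

**Lemma 1.** *Let $k\ge1$, and let $S\subset\mathbb R$ have at most $k$ points. There is a differentiable $f_S:\mathbb R^2\to\mathbb R$ such that:*

*(a) $\dot f_S$ is $Ck$-Lipschitz;*

*(b) $f_S\ge\frac34f^\circ$ and $y\,\partial_yf_S+z\,\partial_zf_S\ge\frac65f_S$ everywhere;*

*(c) $f_S(1,1)=0$, $\dot f_S(1,1)=0$, and $\dot f_S(y,1)=(\beta(y),0)$ for all $y\in S$.*

The gradient in (c) does not depend on the other points of $S$. An oracle can therefore report it before $S$ is known.

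*Proof.* Define
$$\chi(x)=\max_{x'\in S}\big(s(x)-128k|x-x'|\big)_+,$$
with $\chi=0$ if $S$ is empty. Then $0\le\chi\le s$, $\chi=s$ on $S$, and $\chi$ is $Ck$-Lipschitz. Bounding $\chi$ by a sum of $k$ triangles gives, for every interval $I$,
$$\int_I\chi\le\frac{(\sup_Is)^2}{128}.$$
Since $\sup s=8/27$ and $\int s=1/6$, the ratio $\nu=\int\chi\big/\int(s-\chi)$ is at most $1/128$. Set
$$\sigma(x)=\int_0^x\big(\chi-\nu(s-\chi)\big).$$
Both $\sigma$ and $\sigma'$ vanish outside $(0,1)$. Moreover, $\sigma'$ is $Ck$-Lipschitz and equals $s$ on $S$.

Let $x\in[0,1]$, and let $I$ be $[0,x]$ or $[x,1]$. Then $\sup_Is\le2|I|$, so
$$|\sigma(x)|\le\max\Big\{\int_I\chi,\ \nu\int_Is\Big\}\le\frac{|I|^2}{32}.$$
Since $\alpha(x)\ge\min\{x,1-x\}^2/4$, it follows that $|\sigma|\le\alpha/8$.

Now define
$$f_S(y,z)=f^\circ(y,z)+\zeta(z)\,\sigma(y/z),\qquad f_S(y,0)=0 .$$

For (a), each partial derivative of $f_S$ on $\{z\neq0\}$ is a sum of at most three terms of the form $a(z)G(y/z)$. Here $a$ is one of $z$, $\zeta(z)/z$ and $\zeta'(z)$, so it is $C$-Lipschitz and vanishes at $0$. The function $G$ is $Ck$-Lipschitz and supported in $[0,1]$. With $x=y/z$, such a term has partial derivatives $(a/z)G'(x)$ and $a'G(x)-(a/z)xG'(x)$ almost everywhere, and these are bounded by $Ck$. Thus $\dot f_S$ is $Ck$-Lipschitz on each of the half-planes $z>0$ and $z<0$. Since $|f_S|\le Cz^2$ and $\|\dot f_S\|\le Ck|z|$, the gradient exists, vanishes and is continuous on $\{z=0\}$. This proves (a).

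For (b), the bound $|\sigma|\le\alpha/8$ and (2) give $\frac34f^\circ\le f_S\le\frac54f^\circ$, and
$$y\,\partial_yf_S+z\,\partial_zf_S=2f^\circ+z\zeta'(z)\sigma(y/z)\ge\tfrac32f^\circ\ge\tfrac65f_S .$$

For (c), at $z=1$ we have $\partial_yf_S=\alpha'+\sigma'$ and $\partial_zf_S=2\alpha-y(\alpha'+\sigma')$. For $y\in S$ these equal $\beta(y)$ and $0$. At $y=1$, all of $\alpha,\alpha',\sigma,\sigma'$ vanish. ∎

### 3.2 Objective Function Construction

Let $P\ge1$ and $J\ge0$ be integers such that
$$(J+1)^2\le\gamma P. \tag{3}$$
Put
$$B=2^J,\qquad m=3PB,\qquad \omega=\frac1{J+1},\qquad W=3\gamma P,\qquad\lambda=\frac1{2560W^2}.$$
Call an index $i\in\{1,\dots,m\}$ *major* if $B$ divides it. Let $w_i=1$ for major indices and $w_i=\omega$ for the others. Define
$$d_i=\gcd(i,B),\qquad r(i)=i+d_i,\qquad \mu_i=w_id_i .$$
The map $r$ is a truncated form of the indexing in a Fenwick tree [6]. Note that $r(i)$ never exceeds the first multiple of $B$ that is larger than $i$.

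Given sets $S_i\subset\mathbb R$ with $|S_i|\le d_i$, take $f_{S_i}$ from Lemma 1 with $k=d_i$. For $y\in\mathbb R^m$, with the convention $y_0=0$, define
$$H_0(y)=\omega\sum_{i=1}^m(y_i-y_{i-1})^2+\sum_{i=1}^{m-1}w_if_{S_i}(y_i,y_{r(i)}),\qquad H(y)=H_0(y)+\lambda\sum_{i\text{ major}}\zeta(y_i).$$
All terms are nonnegative, and $H(0)=0$. The last sum produces the dependence on $\gamma$, as a similar separable term does in [10].

We first show that any passage from a small coordinate to a large one makes $H_0$ large.

**Lemma 2.** *Let $0\le l<r\le m$ be multiples of $B$ with $X$ major indices strictly between them. If $|y_l|\le|y_r|/4$, then*
$$H_0(y)\ge\frac{y_r^2}{40\,(X+(J+1)^2)} .$$

*Proof.* We use only the quadratic terms and the bounds $f_{S_i}\ge\frac34f^\circ$. These are invariant under $y\mapsto-y$, so we may assume $y_r>0$.

Shrink the interval $[l,r]$ as follows until $r=l+1$. Let $i=r-B$ if $r-l>B$, and let $i=(l+r)/2$ otherwise. In both cases $r(i)$ equals the current right endpoint. If $y_i\le y_r/4$, replace $l$ by $i$. Otherwise replace $r$ by $i$.

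Let $z_0,z_1,\dots$ be the successive values of $y$ at the right endpoint. They are all positive. Let $Y\ge z_0$ be the largest of them. At the end, $y_l\le Y/4$.

Each move of the right endpoint to an index $i$ has $z_{t+1}>z_t/4$. The corresponding term of $H_0$ is therefore at least
$$\tfrac34w_if^\circ(z_{t+1},z_t)\ge\tfrac3{64}w_i(z_t-z_{t+1})_+^2 .$$
The final pair contributes $\omega(y_r-y_l)^2$. These terms are distinct, and the positive parts of the corresponding decrements sum to at least $3Y/4$.

At most $X$ of the terms belong to major indices, and at most $J+1$ others have weight $\omega$. Hence the reciprocals of their weights sum to at most $X+(J+1)^2$. The Cauchy–Schwarz inequality gives
$$H_0(y)\ge\frac3{64}\cdot\frac{(3Y/4)^2}{X+(J+1)^2},$$
which implies the claim. ∎

For orthonormal vectors $u_1,\dots,u_m\in\mathbb R^n$, define
$$y_i(\theta)=1-\frac{\langle u_i,\theta\rangle}{\sqrt{\mu_i}},\qquad F(\theta)=H(y(\theta)),\qquad\theta^*=\sum_{i=1}^m\sqrt{\mu_i}\,u_i. \tag{4}$$

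**Lemma 3.** *The function in (4) has minimum $F(\theta^*)=0$, and $\|\theta^*\|^2\le3m/2$. On all of $\mathbb R^n$, it satisfies $\langle\dot F(\theta),\theta-\theta^*\rangle\ge\gamma F(\theta)$, and $\dot F$ is $L_0$-Lipschitz for an absolute constant $L_0$.*

*Proof.* We have $y(\theta^*)=0$ and $H\ge0$, so $\theta^*$ is a minimizer. Among $B$ consecutive indices, one is major, and $B/2^{j+1}$ have $d_i=2^j$ for each $j<J$. Thus
$$\|\theta^*\|^2=\sum_i\mu_i=m(1+\omega J/2)\le3m/2.$$

*Smoothness.* Let $M_i$ be the sum of the Lipschitz constants of the gradients of those terms of $H$ that involve $y_i$. The quadratic terms, the term $\lambda\zeta(y_i)$ if present, and the block $w_if_{S_i}$ contribute at most $C\mu_i$.

The other contributions come from indices $i'$ with $r(i')=i$, which have distinct values of $d_{i'}$. If $i'$ is not major, then $d_{i'}\le d_i/2$ and $w_{i'}\le w_i$. If $i'$ is major, then so is $i$, and $\mu_{i'}=\mu_i$. Hence $\sum_{r(i')=i}\mu_{i'}\le2\mu_i$, and $M_i\le C\mu_i$.

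Applying Cauchy–Schwarz to the sum over terms gives
$$|\langle\dot H(y)-\dot H(y'),\eta\rangle|\le C\Big(\sum_i\mu_i(y_i-y_i')^2\Big)^{1/2}\Big(\sum_i\mu_i\eta_i^2\Big)^{1/2}$$
for all $y,y',\eta$. By (4), $\dot F$ is $C$-Lipschitz.

*Quasar-convexity.* By Lemma 1(b),
$$\langle\dot F(\theta),\theta-\theta^*\rangle=\langle\dot H(y),y\rangle\ge\tfrac65H_0+\lambda\sum_{i\text{ major}}y_i\zeta'(y_i).$$
It therefore suffices to show that
$$\tfrac15H_0+\lambda\sum_{i\text{ major}}y_i\zeta'(y_i)\ge\gamma\lambda\sum_{i\text{ major}}\zeta(y_i). \tag{5}$$
For $|z|\le4/5$, we have $z\zeta'(z)-\zeta(z)=z^2(2-3z^2)\ge0$. So (5) holds if $|y_i|\le4/5$ at every major index.

Otherwise, let $r$ be the first major index with $|y_r|>4/5$. Let $l$ be the last multiple of $B$ before $r$ with $|y_l|\le1/5$, which exists because $y_0=0$. Each of the $X$ major indices between them has $1/5<|y_i|\le4/5$, and hence $y_i\zeta'(y_i)\ge1/7$. By Lemma 2 and (3), the left side of (5) is at least
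$$\frac1{320(X+W)}+\frac{\lambda X}7 .$$
The right side is at most $3P\gamma\lambda=\lambda W$. If $X\ge7W$, the second term is at least $\lambda W$. If $X<7W$, the first term is at least $1/(2560W)=\lambda W$. ∎

### 3.3 Lower Bound Result

**Theorem 1.** *Let $N\ge\max\{4,1/\gamma\}$, $0\le E\le N$ and $n\ge8N$. Then*
$$\mathcal E_{\rm ev}(N,E)\ge\frac{c\,LR^2}{\gamma N(\gamma E+\log^2N)} .$$
*In particular, for $0\le q\le N$, the same bound with $E=q$ holds for $\mathcal E(N,q)$.*

*Proof.* Let
$$P=\min\big\{N,\ E+\lceil4\gamma^{-1}\log^2N\rceil\big\},$$
and let $B=2^J$ be the least power of two with $PB\ge N$. If $P=N$, then $J=0$, and (3) holds because $\gamma N\ge1$. Otherwise $(J+1)^2\le4\log^2N\le\gamma P$. Also, $E\le P$ and $m<6N$.

By Lemma 3, every function (4) is admissible with $L=L_0$ and $R=3\sqrt N$. Fix a method for these constants. We choose the vectors $u_i$ and the sets $S_i$ while answering its queries.

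Whenever we choose a vector $u_i$, we take it orthogonal to the earlier vectors and to all points queried so far, including the current one. Thus $y_i=1$ at every query made before $u_i$ is chosen.

We maintain a counter $p$, initially $0$, and sets $S_i$, initially empty. As soon as $p\ge r(i)$, we *close* block $i$: the set $S_i$ is frozen, which fixes $f_{S_i}$.

*Gradient queries.* Increase $p$ by one, and choose every $u_i$ with $i\le p$ that has not yet been chosen. At the queried point, $y_i=1$ for all $i\ge p$. We treat the blocks in three groups.

1. For a closed block, use its true gradient.
2. If $i\le p<r(i)$, add $y_i$ to $S_i$ and use the gradient $(\beta(y_i),0)$.
3. If $i>p$, the argument of the block is $(1,1)$. Use the gradient $0$.

By Lemma 1(c), these are the true gradients however the sets grow later. The resulting partial derivatives of $H$ vanish for all $i>p$, so the answer involves only vectors that have been chosen. A set $S_i$ receives at most one point for each value of $p$ in $\{i,\dots,r(i)-1\}$. Hence $|S_i|\le d_i$.

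*Events.* At the start of an event, raise $p$ to the next larger multiple of $B$, and choose no vectors. This closes every block with $i<p$. At each query of the event, $y_i=1$ for all unchosen vectors, and in particular for all $i\ge p$. Each unclosed block therefore has argument $(1,1)$ and value $0$. The objective value is determined, and we report it.

*Termination.* When the method returns $\hat\theta$, close all blocks, and choose the remaining vectors orthogonal to $\hat\theta$ as well. All choices are possible because $m+2N+1\le8N\le n$. The resulting function agrees with every answer.

At termination, $p\le N+EB\le2PB$. Hence $y_i(\hat\theta)=1$ at no fewer than $P$ major indices, and
$$F(\hat\theta)-F^*\ge\lambda P\ge\frac c{\gamma^2P} .$$
Since $LR^2=9L_0N$ and $\gamma P\le\gamma E+5\log^2N$, the bound follows. The last claim holds because $q$ objective evaluations form at most $q$ events. ∎

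## 4 Algorithm Design

In this section and the next, $L=R=1$ and $\theta_0=0$. Let $\Pi$ be the projection onto the unit ball, and put
$$b=11+\lceil3\log N\rceil,\qquad h=2^{-b}.$$

Our method couples a descent sequence $\theta_k$ with an auxiliary sequence $v_k$, as in linear coupling [2]. It has three components:

1. a long inner loop that uses no objective values and keeps $v_k$ fixed;
2. a descent check across the whole inner loop, in the spirit of the non-sequential Armijo condition of [14];
3. a search that extracts a long update of $v_k$ from a single inner step.

### 4.1 The Outer Loop

> **Algorithm 1.** *Input:* $N$, $\gamma$, a number of rounds $K$, and one of the searches Bisect or Scan.
>
> Starting from $0$, take $\lfloor N/3\rfloor$ steps $\theta\leftarrow\theta-\dot F(\theta)$, and call the result $\theta_1$. If $K=0$, return $\theta_1$. Otherwise set
> $$v_1=0,\qquad T=\Big\lfloor\frac N{3K}\Big\rfloor,\qquad\tau_k=\frac1{24+\gamma T(k+2)/3}.$$
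> For $k=1,\dots,K$, with $\tau=\tau_k$:
>
> 1. Set $\psi_0=\theta_k$. For $j=0,\dots,T-1$, compute
> $$z_j=\psi_j+\tau(v_k-\psi_j),\qquad\psi_{j+1}=z_j-\dot F(z_j).$$
> 2. Evaluate $F(\psi_0)$ and $F(\psi_T)$, and let $\theta_{k+1}$ be the point with the smaller value. Put
> $$\delta=\frac{F(\theta_k)-F(\theta_{k+1})}T,\qquad\ell(t)=F(\theta_k)-t\delta .$$
> 3. By bisection on the stored iterates, find $j$ with $F(\psi_j)\le\ell(j)$ and $F(\psi_{j+1})\ge\ell(j+1)$.
> 4. Choose $\hat t$ by the search in Section 4.2, and set $v_{k+1}=\Pi\big(v_k-\tilde g(\hat t)/(4\tau)\big)$.
>
> Return $\theta_{K+1}$.

Step 3 is possible because $F(\psi_0)=\ell(0)$ and $F(\psi_T)\ge\ell(T)$. It uses at most $\lceil\log T\rceil$ objective evaluations, and it finds an inner step that decreases $F$ by at most $\delta$.

### 4.2 Searching Within One Step

For the index $j$ found in Step 3, let $\Delta=\tau(v_k-\psi_j)$. For $t\in[0,1]$ and $g\in\mathbb R^n$, define
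$$x(t,g)=\psi_j+t(\Delta-g/2),\qquad\Phi(t,g)=F(x(t,g))+\tfrac t4\|g\|^2 .$$
Let $\tilde g(t)$ be the result of $b$ iterations of $g\leftarrow\dot F(x(t,g))$, starting from $g=0$. The two searches are as follows.

- **Bisect.** Start with $[t_-,t_+]=[0,1]$. Repeat $b$ times: at the midpoint $t$, set $t_-=t$ if $\Phi(t,\tilde g(t))\le\ell(j+t)$, and set $t_+=t$ otherwise. Return $\hat t=t_+$.
- **Scan.** Return the point $\hat t\in\{1/K,2/K,\dots,1\}$ that minimizes $\|\tilde g(t)-2\Delta\|$. This uses no objective values.

Minimizing $\Phi(t,\cdot)$ locally gives a Moreau envelope of $F$ at $\psi_j+t\Delta$, with parameter $t/2$. Binary searches for quasar-convex acceleration come from [10], and Martínez-Rubio [11] runs such a search on a Moreau envelope.

Here the envelope parameter grows along the segment. This puts a term $-\|g\|^2/4$ into the derivative of the envelope, which pays for an update of $v_k$ with step size $1/(4\tau)$. The argument needs no descent guarantee for the individual inner steps.

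## 5 Convergence Analysis

The analysis has three steps.

1. We bound the iterates and describe the envelope (Lemmas 4 and 5).
2. We show that each round nearly decreases a potential (Lemmas 6 and 7).
3. We sum over rounds and count evaluations (Theorem 2).

Write $e(\theta)=F(\theta)-F^*$ and $e_k=e(\theta_k)$. Both assumptions hold on the ball of radius $12$ around $\theta^*$. On this ball,
$$\|\dot F(\theta)\|\le\|\theta-\theta^*\|,\qquad 0\le e(\theta)\le\tfrac12\|\theta-\theta^*\|^2 .$$

### 5.1 The Iterates and the Envelope

**Lemma 4.** *All initial gradient descent iterates, and all points $\psi_j$ and $z_j$, lie within distance $6$ of $\theta^*$. Moreover, $e_1\le\min\{1/2,\ 1/(\gamma\lfloor N/3\rfloor)\}$.*

*Proof.* Let $U(\psi)=\|\psi-\theta^*\|^2+4e(\psi)$, so that $U(0)\le3$. Consider one step
$$z=\psi+\tau(v-\psi),\qquad g=\dot F(z),\qquad\psi^+=z-g,$$
where $U(\psi)\le36$, $\|v\|\le1$ and $0\le\tau\le1/24$. Gradient descent is the case $\tau=0$.

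Put $r=\|\psi-\theta^*\|\le6$. Then $\|z-\theta^*\|\le6$ and $\|\psi^+-\theta^*\|\le12$. Since $\langle g,z-\theta^*\rangle\ge0$,
$$\|\psi^+-\theta^*\|^2\le(1-\tau)r^2+4\tau+\|g\|^2 .$$
By smoothness and Young's inequality,
$$e(\psi^+)\le e(\psi)+\langle g,z-\psi\rangle+\tfrac12\|z-\psi\|^2-\tfrac12\|g\|^2\le e(\psi)+\tfrac32\|z-\psi\|^2-\tfrac14\|g\|^2 .$$
Using $\|z-\psi\|^2\le\tau^2(2r^2+8)$ and $U(\psi)\le3r^2$, we obtain
$$U(\psi^+)\le U(\psi)-\tfrac\tau2r^2+6\tau\le(1-\tfrac\tau6)U(\psi)+6\tau\le36 .$$
The first claim follows by induction.

The second claim is the usual gradient descent estimate [7]. When $\tau=0$, we have $\|g\|^2\le2(e(\psi)-e(\psi^+))$. Hence $e$ does not increase, and
$$\|\psi^+-\theta^*\|^2\le r^2-2\gamma e(\psi)+2(e(\psi)-e(\psi^+)).$$
Summing gives $2\gamma\lfloor N/3\rfloor e_1\le1+2e(0)\le2$. ∎

In particular, $\|\Delta\|\le8\tau\le1/3$.

**Lemma 5.** *For each $t\in[0,1]$, the map $g\mapsto\dot F(x(t,g))$ has a unique fixed point $g(t)$ with $\|g(t)\|\le12$. Let $\varphi(t)=\Phi(t,g(t))$. Then:*

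*(a) $\|g(t')-g(t)\|\le|t'-t|\,\|g(t)-2\Delta\|\le13|t'-t|$;*

*(b) $\|\tilde g(t)-g(t)\|\le12h$ and $|\Phi(t,\tilde g(t))-\varphi(t)|\le54h^2$;*

*(c) $\varphi'(t)=\langle g(t),\Delta\rangle-\frac14\|g(t)\|^2=\|\Delta\|^2-\frac14\|g(t)-2\Delta\|^2$;*

*(d) $\varphi(0)\le\ell(j)$ and $\varphi(1)\ge\ell(j+1)$.*

*Proof.* If $\|g\|\le12$, then $\|x(t,g)-\theta^*\|\le12$. The map is therefore a $\frac12$-contraction of the ball $\|g\|\le12$ into itself. This gives the fixed point and the first bound in (b).

For (a), smoothness gives
$$\|g(t')-g(t)\|\le|t'-t|\,\|\Delta-g(t)/2\|+\tfrac12\|g(t')-g(t)\|,$$
and we rearrange.

The gradient of $\Phi(t,\cdot)$ is $\frac t2\big(g-\dot F(x(t,g))\big)$. It is $\frac34$-Lipschitz and vanishes at $g(t)$. Hence
$$|\Phi(t,g)-\varphi(t)|\le\tfrac38\|g-g(t)\|^2\qquad\text{for }\|g\|\le12,$$
which completes (b). Together with (a), it also shows that $\varphi(t')=\Phi(t',g(t))+O(|t'-t|^2)$. So $\varphi'(t)=\partial_t\Phi(t,g(t))$, which is (c).

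Finally, $\varphi(0)=F(\psi_j)\le\ell(j)$. With $g=g(1)$, smoothness gives
$$\varphi(1)\ge F(z_j)-\tfrac12\langle\dot F(z_j),g\rangle+\tfrac18\|g\|^2\ge F(z_j)-\tfrac12\|\dot F(z_j)\|^2\ge F(\psi_{j+1})\ge\ell(j+1).$$
This proves (d). ∎

### 5.2 Progress in One Round

Define the potential
$$\Lambda_k=\frac{e_k}{4T\tau_k^2}+\frac12\|v_k-\theta^*\|^2 .$$

**Lemma 6.** *In round $k$, suppose that $t\in[0,1]$ and $\xi,\xi'\ge0$ satisfy*
$$\varphi'(t)\ge-\delta-\xi,\qquad\varphi(t)\ge F(\theta_{k+1})-\xi',\qquad\|\tilde g(\hat t)-g(t)\|\le25h .$$
*Then*
$$\Lambda_{k+1}\le\Lambda_k+\frac\xi{4\tau^2}+\frac{\gamma\xi'}{4\tau}+\frac{13h}\tau .$$

*Proof.* Write $g=g(t)$, $x=x(t,g)$ and $z=\psi_j+t\Delta$. Since $g=\dot F(x)$, Assumption 1 gives
$$\langle g,z-\theta^*\rangle\ge\gamma e(x)+\tfrac t2\|g\|^2\ge\gamma(\varphi(t)-F^*)\ge\gamma(e_{k+1}-\xi').$$
Next, $v_k-z=(1-t\tau)\Delta/\tau$, where $\frac12\le1-t\tau\le1$. By Lemma 5(c) and $\delta\ge0$,
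$$\langle g,v_k-z\rangle=\frac{1-t\tau}\tau\Big(\varphi'(t)+\frac{\|g\|^2}4\Big)\ge\frac{\|g\|^2}{8\tau}-\frac{\delta+\xi}\tau .$$

Let $\bar v=\Pi(v_k-g/(4\tau))$. Nonexpansiveness of $\Pi$ and the last two inequalities give
$$\tfrac12\|\bar v-\theta^*\|^2-\tfrac12\|v_k-\theta^*\|^2\le-\frac{\langle g,v_k-\theta^*\rangle}{4\tau}+\frac{\|g\|^2}{32\tau^2}\le\frac{\delta+\xi}{4\tau^2}-\frac{\gamma(e_{k+1}-\xi')}{4\tau}.$$
Both $\bar v$ and $v_{k+1}$ are within distance $2$ of $\theta^*$. Replacing $\bar v$ by $v_{k+1}$ therefore increases the left side by at most $2\|v_{k+1}-\bar v\|\le13h/\tau$.

Now substitute $\delta=(e_k-e_{k+1})/T$ and move $e_{k+1}$ to the left. Its coefficient is $(a^2+\gamma Ta)/(4T)$, where $a=1/\tau_k$. Since $a\ge\gamma T/3$,
$$a^2+\gamma Ta\ge(a+\gamma T/3)^2=\tau_{k+1}^{-2}.$$
This proves the claim. ∎

**Lemma 7.** *With Bisect,*
$$\Lambda_{k+1}\le\Lambda_k+\frac{40h}{\tau_k^2}.$$
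*With Scan,*
$$\Lambda_{k+1}\le\Big(1+\frac3K\Big)\Lambda_k+\frac{48}K+\frac{16}T+\frac{40h}{\tau_k^2} .$$

*Proof.* We use throughout that $\ell\ge F(\theta_{k+1})$ on $[0,T]$, that $\varphi'\le\|\Delta\|^2\le1/9$, and that $\tau\le1/24$.

*Bisect.* By Lemma 5(b) and (d), the search maintains
$$\varphi(t_-)\le\ell(j+t_-)+54h^2,\qquad\varphi(t_+)\ge\ell(j+t_+)-54h^2 .$$
At the end, $t_+-t_-=h$. The mean value theorem gives $t\in[t_-,t_+]$ with $\varphi'(t)\ge-\delta-108h$. Moreover,
$$\varphi(t)\ge\varphi(t_+)-h/9\ge F(\theta_{k+1})-h .$$
Lemma 5(a) and (b) give $\|\tilde g(\hat t)-g(t)\|\le25h$. Apply Lemma 6 with $\xi=108h$ and $\xi'=h$.

*Scan.* Put $G(t)=\|g(t)-2\Delta\|\le13$. By Lemma 5(d), some $t^*\in[0,1]$ has $\varphi'(t^*)\ge-\delta$. Equivalently,
$$\tfrac14G(t^*)^2\le\|\Delta\|^2+\delta .$$
By Lemma 5(a), the grid point $t'$ nearest to $t^*$ satisfies $G(t')\le(1+1/K)G(t^*)$. The choice of $\hat t$ and Lemma 5(b) give $G(\hat t)\le G(t')+24h$, and hence $G(\hat t)^2\le G(t')^2+624h$. Using $(1+1/K)^2\le1+3/K$ and $\|\Delta\|\le8\tau$, we get
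$$\varphi'(\hat t)\ge-\delta-\xi,\qquad\xi=\frac3K(64\tau^2+\delta)+156h .$$
Also,
$$\varphi(\hat t)\ge\varphi(1)-\|\Delta\|^2\ge F(\theta_{k+1})-64\tau^2.$$
Apply Lemma 6 with $t=\hat t$ and $\xi'=64\tau^2$. The claim follows because $\delta/(4\tau^2)\le\Lambda_k$ and $\gamma\tau\le1/T$. ∎

### 5.3 Convergence Rates

**Theorem 2.** *Let $N\ge4$. Under Assumptions 1 and 2, in every dimension, Algorithm 1 attains the bounds*
$$\mathcal E(N,q)\le\frac{C\,LR^2}{\gamma N\big(1+\gamma\min\{q/\log N,\ N/\log^2N\}\big)}, \tag{6}$$
$$\mathcal E_{\rm ev}(N,E)\le\frac{C\,LR^2}{\gamma N\big(1+\gamma\min\{E,\ \sqrt{N/\log N}\}\big)}. \tag{7}$$

*Proof.* We first check the budgets. The initial gradient descent phase and the inner loops together use at most $2N/3$ gradients. In each round, Steps 2 and 3 use at most $2+\lceil\log T\rceil\le b$ objective values.

For (6), use Bisect with
$$K=\Big\lfloor\min\Big\{\frac q{2b},\ \frac N{6b^2}\Big\}\Big\rfloor .$$
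Step 4 uses $b$ objective values and at most $b(b+1)\le2b^2$ gradients per round. Both budgets are met.

For (7), use Scan with
$$K=\Big\lfloor\min\Big\{E,\ \sqrt{N/(3b)}\Big\}\Big\rfloor .$$
Step 4 uses $K^2b\le N/3$ gradients in total. Each round contains one event, and there are at most $Kb\le N$ objective evaluations in total. If $K\ge1$, we also have $T\ge bK\ge K$.

We now bound the gap. The sequence $e_k$ does not increase, so Lemma 4 gives
$$e_{K+1}\le e_1\le\frac5{\gamma N}. \tag{8}$$

Suppose that $K\ge1$. In both cases $N/(3K)\ge4$, so $N/(4K)\le T\le\lfloor N/3\rfloor$. By Lemma 4,
$$\Lambda_1\le\Big(\frac{288}T+\frac{\gamma^2T}2\Big)e_1+\frac12\le145 .$$
For $k\le K$, we have $1/\tau_k\le24+KT\le7N$. Since $h\le2^{-11}N^{-3}$,
$$\sum_{k=1}^K\frac{40h}{\tau_k^2}\le1 .$$
Lemma 7 therefore gives $\Lambda_{K+1}\le146$ with Bisect, and $\Lambda_{K+1}\le210\exp(3)$ with Scan. Since $1/\tau_{K+1}\ge\gamma TK/3$,
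$$e_{K+1}\le4T\tau_{K+1}^2\Lambda_{K+1}\le\frac{36\Lambda_{K+1}}{\gamma^2TK^2}\le\frac C{\gamma^2NK}. \tag{9}$$

Combining (8) and (9), we obtain for every $K\ge0$
$$e_{K+1}\le\frac C{\gamma N(1+\gamma(K+1))} .$$
Substituting the two choices of $K$, using $b\le C\log N$, and rescaling proves (6) and (7). ∎

## 6 The Optimal Tradeoff

**Theorem 3.** *Let $N\ge\max\{4,1/\gamma\}$ and $n\ge8N$. For deterministic methods under Assumptions 1 and 2, the following hold.*

*(a) For every $0\le q\le N$,*
$$\frac c{\log^2N}\cdot\frac{LR^2}{\gamma N(1+\gamma q)}\le\mathcal E(N,q)\le C\log^2N\cdot\frac{LR^2}{\gamma N(1+\gamma q)} .$$

*(b) If $\gamma^{-1}\log^2N\le q\le N/\log N$, then*
$$\frac{c\,LR^2}{\gamma^2Nq}\le\mathcal E(N,q)\le\frac{C\,LR^2\log N}{\gamma^2Nq} .$$

*(c) If $\gamma^{-1}\log^2N\le E\le\sqrt{N/\log N}$, then*
$$\frac{c\,LR^2}{\gamma^2NE}\le\mathcal E_{\rm ev}(N,E)\le\frac{C\,LR^2}{\gamma^2NE} .$$

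*Proof.* For (a), use $\gamma q+\log^2N\le(1+\gamma q)\log^2N$ in Theorem 1, and note that the minimum in (6) is at least $q/\log^2N$. In the ranges of (b) and (c), the term $\log^2N$ in Theorem 1 is at most $\gamma q$ or $\gamma E$, respectively. The minima in (6) and (7) are then attained by their first entries. ∎

The theorem also identifies the best use of a single computational budget.

**Corollary 1.** *Suppose that a gradient evaluation costs $1$ and an objective evaluation costs $\rho\ge1$. Let the total budget be an integer $M\ge\max\{8,1/\gamma\}$, and let $n\ge8M$. The best worst-case optimality gap of a deterministic method is*
$$\frac{LR^2}{\gamma M(1+\gamma M/\rho)}$$
*to within a factor $C\log^2M$.*

*Proof.* Any such method uses at most $M$ gradients and $\lfloor M/\rho\rfloor$ objective values, so Theorem 1 gives the lower bound. For the upper bound, apply (6) with $N=\lfloor M/2\rfloor$ and $q=\lfloor M/(2\rho)\rfloor$. ∎

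To illustrate, take $\gamma=1$ and $\rho=\sqrt M$, and ignore logarithms. By Theorem 1, no deterministic OFFO method guarantees a gap below order $LR^2/M$. The same holds for a deterministic method that evaluates the objective at least as often as the gradient, since it can afford at most $\sqrt M$ evaluations of each kind. Algorithm 1 attains $LR^2/M^{3/2}$.

## 7 Conclusion

For deterministic minimization of smooth quasar-convex functions in high dimension, the attainable accuracy is governed, up to logarithms, by the product $\gamma N(1+\gamma q)$. Rare objective evaluations, proposed in [14] as a safeguard against divergence, can thus also accelerate a method. Algorithm 1 obtains nearly all of the acceleration that a given number of them allows.

The logarithmic gaps in Theorem 3(a) and (b) remain open. Our algorithm also requires $\gamma$, $L$ and $R$, and we have not determined the cost of adapting to them. Finally, determinism is essential to the lower bound, since randomized methods can accelerate without objective values [15].

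## References

1. D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786 (2025).
2. Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. ITCS (2017).
3. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. Math. Program. 184, 71–120 (2020) and 185, 315–355 (2021).
4. S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT (2023). arXiv:2209.07513.
5. M. Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130 (2026).
6. P. M. Fenwick. A new data structure for cumulative frequency tables. Softw. Pract. Exp. 24, 327–336 (1994).
7. S. Guminov, A. Gasnikov. Accelerated methods for α-weakly-quasi-convex problems. arXiv:1710.00797 (2017).
8. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. J. Mach. Learn. Res. 19 (2018).
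9. J. Hermant, J.-F. Aujol, C. Dossal, A. Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. arXiv:2405.19809 (2024).
10. O. Hinder, A. Sidford, N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT (2020). arXiv:1906.11985.
11. D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943 (2025).
12. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).
13. Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw. 36 (2021).
14. C. Varner, V. Patel. A novel first-order method with event-driven objective evaluations. arXiv:2503.03526 (2025).
15. J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. ICLR (2023). arXiv:2302.07851.
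16. R. W. M. Wedderburn. Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. Biometrika 61, 439–447 (1974).
17. W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208 (2026).
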